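# When worst-case portfolios give the strongest convex control of skewness and kurtosis

Claude

*Autonomous unpublished manuscript*

**Highlights**

- We compare all convex portfolio rules out of sample when assets and observations grow in proportion.
- In a class of one-factor markets with normal residuals, a worst-case rule attains the best third or fourth cumulant.
- In these markets, convex direct optimization of the sample moments is strictly weaker.
- For several factors near normality, the attainable gain and its cost in variance have closed forms.

*JEL classification:* G11, C13, C61

*Keywords:* Robust portfolio; Higher moments; Estimation risk; High-dimensional asymptotics

**Abstract**

Worst-case mean–variance optimization has been proposed as a cheap substitute for optimizing third and fourth moments. We show that it can be stronger than every convex alternative. The number of assets is a fixed fraction of the sample size, residual returns are normal, short sales are allowed, and all rules have the same target sample mean. Suppose that one factor is non-normal, that the Markowitz portfolio has an adjustable exposure to it, and that its density satisfies a concavity condition. Skew-normal markets and gamma, Laplace and logistic factors qualify. Among all convex rules of bounded variance, a worst-case rule with one observation per scenario then has, asymptotically, the largest out-of-sample third central moment if the factor is skewed, and the smallest fourth cumulant if it is symmetric. Convex direct optimization falls strictly short. For several factors, we obtain the sharp leading-order bounds near normality.

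## 1. Introduction

A Markowitz investor observes returns $r_1,\dots,r_T\in\mathbb R^n$, computes their sample mean $\hat\mu$ and covariance matrix $\hat\Sigma$, and solves

$$\max_{w\in C}\ \hat\mu'w-\beta w'\hat\Sigma w, \tag{1}$$

where $\beta>0$. To put all methods on the same footing, we fix a target $m$ and take $C=\{w:\mathbf 1'w=1,\ \hat\mu'w=m\}$.

An investor who also cares about the tails can add the sample third and fourth central moments $\hat S(w)$ and $\hat K(w)$:

$$\max_{w\in C}\ \hat\mu'w-\beta w'\hat\Sigma w+\gamma\hat S(w)-\delta\hat K(w). \tag{2}$$

This is a convex program when $\delta>0$ and $3\gamma^2\le8\beta\delta$ (Steenkamp, 2023), and we consider it only in that range.

Kim et al. (2014) proposed an indirect route. They take $I$ batches of $J$ observations, compute a mean and a covariance matrix for each batch, and solve

$$\max_{w\in C}\ \min_{i\le I}\ \hat\mu_i'w-\beta w'\hat\Sigma_iw. \tag{3}$$

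They argue that, of two portfolios fixed in advance, this objective tends to prefer the one with more skewness and less kurtosis. That leaves two questions. What does the optimized portfolio deliver out of sample when $n$ is large? And how much control is lost by not optimizing the moments directly?

We answer these questions for a class of factor markets in which $n/T\to\kappa\in(0,1)$. The answer involves two versions of (3) with one observation per scenario:

$$\text{(W1)}\quad\max_{w\in C}\min_t\ w'r_t,\qquad\qquad\text{(W2)}\quad\min_{w\in C}\max_t\ (w'r_t-m)^2.$$

Their uncertainty sets are $\{(r_t,0)\}_t$ and $\{(\hat\mu,(r_t-\hat\mu)(r_t-\hat\mu)')\}_t$. Both reduce to linear programs, and (W1) is the minimax rule of Young (1998).

Our main result, Theorem 2.5, assumes normal residuals and one non-normal factor that satisfies a shape condition. If the factor is skewed, no convex rule of bounded variance attains a higher limiting third central moment than (W1). If it is symmetric, none attains a lower limiting fourth cumulant than (W2). This holds even for rules tuned on the data. Problem (2) is strictly weaker, and so is (3) with fixed $J\ge3$. Theorem 2.6 treats several factors near normality. These results rank unstandardized cumulants, not utilities, and Theorem 2.6 also gives the price paid in variance.

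## 2. Models and theories

Returns are i.i.d. over time. We assume that, after an invertible linear change of holdings $w\mapsto(x,v)\in\mathbb R^d\times\mathbb R^{n-d}$,

$$\mathbf 1'w=\mathbf 1'x,\qquad w'r=x'R+v'\zeta .$$

Here $R$ is a vector of fund returns with a density and finite fourth moments, and $\zeta$ is an independent standard normal vector. A factor model with mean $\mu$, loadings $B$ and independent $N(0,\Sigma_e)$ residuals, $\Sigma_e\succ0$, has this form, with funds spanning the columns of $\Sigma_e^{-1}[\mathbf 1,\mu,B]$. The investor does not know the decomposition. The out-of-sample return of a portfolio has the law of

$$X=x'R+sZ,\qquad s=\|v\|,$$

where $Z$ always denotes an independent standard normal variable. We hold $d$, $J$, $m$ and the law of $R$ fixed, and let $T=IJ\to\infty$ with $n/T\to\kappa\in(0,1)$.

The in-sample returns of $w$ form the vector $y=\mathbf Rx+Gv\in\mathbb R^T$, where the rows of $\mathbf R$ and $G$ are the observations of $R$ and $\zeta$. We write $y_i\in\mathbb R^J$ for its $i$-th batch and $\bar y$ for its mean.

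A **convex rule** minimizes $\rho(y)$ over $C$. The function $\rho:\mathbb R^T\to\mathbb R$ is convex and invariant under permutations of the batches, and $\rho(y)>\rho(\bar y\mathbf 1)$ for nonconstant $y$. It may be chosen after seeing the data. Examples are (1), (2), (3), (W1), (W2), semivariance and expected shortfall.

Put $\langle y,u\rangle=y'u/T$ and $|y|=\langle y,y\rangle^{1/2}$, and measure distances in $\mathbb R^T$ by $|\cdot|$. Let $\Pi(y)$ be the convex hull of the batch permutations of $y$. Let $g\in\mathbb R^T$ be a standard normal vector independent of the data. We begin with two estimates that involve no particular rule.

**Lemma 2.1.** *Fix $M,\epsilon>0$. With probability tending to one, the following hold.*

*(i) For all $(x,v)$ with $\|x\|+\|v\|\le M$,*
$$\operatorname{dist}\big(\mathbf Rx+\|v\|g,\ \Pi(\mathbf Rx+Gv)\big)\le\sqrt\kappa\,\|v\|+\epsilon .$$

*(ii) Every $u$ with $|u|=1$ and $G'u=0$ has a batch permutation $\tilde u$ with $\langle\tilde u,g\rangle\ge\sqrt\kappa-\epsilon$ and $\|\mathbf R'(\tilde u-u)\|/T\le\epsilon$.*

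**Proof.** We use Gordon's (1988) inequality, as given by Thrampoulidis et al. (2014, Theorem II.1(i)). If $G,g,h$ have independent standard normal entries, $a$ and $b$ range over compact sets, and $F$ is continuous, then for every $c$,

$$\mathbb P\big[\min_a\max_b\{b'Ga+F(a,b)\}<c\big]\le2\,\mathbb P\big[\min_a\max_b\{\|a\|g'b+\|b\|h'a+F(a,b)\}\le c\big].$$

Let $c\downarrow0$. Take $a$ on the sphere of radius $s$, $b$ in the unit ball, and $-F$ the support function of a compact convex set $K$. This gives

$$\mathbb P[Gv\in K\text{ for some }\|v\|=s]\le2\,\mathbb P\big[\operatorname{dist}(sg,K)\le s\|h\|/\sqrt T\big]. \tag{4}$$

Applied to $G'$ with $F=0$ and $b$ on the unit sphere, it gives, for compact $S\subset\{|u|=1\}$,

$$\mathbb P[G'u=0\text{ for some }u\in S]\le2\,\mathbb P\big[\max_{u\in S}\langle g,u\rangle\ge\|h\|/\sqrt T\big]. \tag{5}$$

In both, $h\in\mathbb R^{n-d}$, so $\|h\|/\sqrt T$ concentrates at $\sqrt\kappa$.

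Fix $\eta>0$. The *type* of a vector is the multiset of its batches after rounding to $\eta\mathbb Z^J$. For every $\lambda>0$, the number of types of vectors with $|y|\le M'$ is at most

$$e^{\lambda T(M'+\eta)^2}\prod_{z\in\eta\mathbb Z^J\setminus\{0\}}\big(1-e^{-\lambda\|z\|^2}\big)^{-1}.$$

The product is finite, so there are $e^{o(T)}$ types. For a constant $c_0$, the operator norms of $\mathbf R$ and $G$ are at most $c_0\sqrt T$ with probability tending to one. We condition on such an $\mathbf R$.

(i) For $(x_0,s_0)$ in a finite $\eta$-net and each type $y_0$, let $K$ be the closed $(2c_0+1)\eta$-neighborhood of $\Pi(y_0)-\mathbf Rx_0$. If $\mathbb E\operatorname{dist}(s_0g,K)>\sqrt\kappa s_0+\eta$, Gaussian concentration makes the bound (4) exponentially small in $T$. Each distance is also within $\eta$ of its mean, except with exponentially small probability. By a union bound, with probability tending to one, every $K$ that contains some $Gv_0$ with $\|v_0\|=s_0$ satisfies $\operatorname{dist}(s_0g,K)\le\sqrt\kappa s_0+2\eta$. Rounding $x$, $\|v\|$ and $\mathbf Rx+Gv$ gives (i) with error $O(\eta)$.

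(ii) Partition $\{|u|=1\}$ by the type of $u$ and the $\eta$-rounding of $\mathbf R'u/T$, and take closures. Apply (5), concentration and a union bound. With probability tending to one, every cell that meets the kernel of $G'$ contains a vector $u_1$ with $\langle g,u_1\rangle\ge\sqrt\kappa-2\eta$. Every $u$ in that cell has a batch permutation within $\eta$ of $u_1$. This gives (ii) with error $O(\eta)$. ■

Let $\mathcal L$ be the set of nondecreasing 1-Lipschitz functions on $\mathbb R$. A **state** is a triple $(x,s,\psi)$ with $\mathbf 1'x=1$, $s>0$ and $\psi\in\mathcal L$ such that

$$\mathbb E\psi'(X)=\kappa,\quad \mathbb E\psi(X)^2\le\kappa s^2,\quad \mathbb E\psi(X)=\mathbb EX-m,\quad \mathbb E[\psi(X)R]\in\mathbb R\mathbf 1. \tag{6}$$

It is a **worst-case state** if the inequality in (6) is an equality and, for some constant $c$, $z-\psi(z)$ is the projection of $z-c$ onto an interval $D$. We require $D=[a,\infty)$ for type 1 and $D=[m-a,m+a]$ for type 2.

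The next theorem describes the limits of all convex rules at once.

**Theorem 2.2.** *There are events $\Omega_T$ with $\mathbb P(\Omega_T)\to1$ such that the following hold along every sequence of outcomes in these events.*

*(i) Every sequence of convex-rule portfolios with bounded out-of-sample variance has a subsequence along which $(x,s)$ converges to the first two components of a state.*

*(ii) For (1), (W1) and (W2), the variance is bounded and the state has equality in (6). For (1), $\psi$ is affine. For (W1) and (W2), the state is a worst-case state of type 1 and type 2, respectively.*

*(iii) For (2), and for (3) with $J\ge3$, the state can be taken not to be a worst-case state. The weights $\beta,\gamma,\delta$ may vary along the sequence.*

*Moreover, there is exactly one worst-case state of each type.*

**Proof.** Choose $\Omega_T$ so that, for batch sizes $J$ and $1$, the conclusions of Lemma 2.1 hold with $\epsilon\to0$ and $M\to\infty$ slowly. Require also that the empirical law of the batches of $(\mathbf R,g)$ converges weakly and in second moments, and that $[\mathbf 1,\mathbf R,G]$ has full column rank. We pass to subsequences freely.

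*Step 1: a dual vector.* By optimality, some subgradient of $\rho$ at $y$, plus a constant vector, gives a vector $u$ with $G'u=0$ and $\mathbf R'u\in\mathbb R\mathbf 1$. If $u=0$, then $\rho(m\mathbf 1)\ge\rho(y)$, which is impossible because $y$ is nonconstant. So we may normalize $|u|=1$. The subgradient inequality gives $\langle u,\pi y\rangle\le\langle u,y\rangle$ for every batch permutation $\pi$.

Let $(x,s)$ converge, and put $\lambda=\sqrt\kappa\lim s$ and $\tilde y=\mathbf Rx+sg$. Lemma 2.1 supplies $\tilde u$, and also $y^\circ\in\Pi(y)$ with $|\tilde y-y^\circ|\le\lambda+o(1)$. Then

$$0\le\langle u,y\rangle-\langle\tilde u,y^\circ\rangle=\langle u-\tilde u,\mathbf Rx\rangle-s\langle\tilde u,g\rangle+\langle\tilde u,\tilde y-y^\circ\rangle\le-\lambda+\lambda+o(1). \tag{7}$$

Hence each estimate used in (7) is asymptotically tight:

$$s\langle\tilde u,g\rangle\to\lambda,\qquad|\tilde y-y^\circ-\lambda\tilde u|\to0. \tag{8}$$

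*Step 2: $\lambda>0$.* Suppose $s\to0$. Let $(\mathbf X,\mathbf Z,\mathbf U)$ follow a weak limit of the empirical laws of the batches of $(y^\circ,g,\tilde u)$. Since $x$ has a nonzero limit, $\mathbf X$ has a density. It is independent of $\mathbf Z$.

The support of $(\mathbf X,\mathbf U)$ is a monotone set. Otherwise, exchanging a positive fraction of the batches of $\tilde u$ would, by (7), raise $\langle\tilde u,y^\circ\rangle$ above $\langle u,y\rangle$, which no permutation can do. A monotone set is single-valued over almost every point (Zarantonello, 1973). Thus $\mathbf U$ is a function of $\mathbf X$, and $\mathbb E\mathbf U'\mathbf Z=0$. But Lemma 2.1(ii) and uniform integrability give $\mathbb E\mathbf U'\mathbf Z\ge J\sqrt\kappa$, a contradiction.

*Step 3: the state.* The pairs $(y_i,\lambda u_i)$ are cyclically monotone. So $\lambda u_i\in\partial\ell(y_i)$ for all $i$, for some closed convex function $\ell$ on $\mathbb R^J$ (Rockafellar, 1970, Theorem 24.8). Take any such $\ell$. The map $\Psi_T=\mathrm{id}-\operatorname{prox}_\ell$ is monotone and 1-Lipschitz. Adding the subgradient inequalities for $\ell$ at $\operatorname{prox}_\ell(a+b)$ and for its conjugate $\ell^*$ at $\Psi_T(a+b)$ gives Carlier's (2023) inequality

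$$\ell(a)+\ell^*(b)-a'b\ge\|b-\Psi_T(a+b)\|^2.$$

Sum this over $(a,b)=(y_i^\circ,\lambda\tilde u_i)$. We have $\sum\ell(y_i^\circ)\le\sum\ell(y_i)$ and $\ell(y_i)+\ell^*(\lambda u_i)=\lambda u_i'y_i$. So by (7), the left sides add up to $o(T)$. With (8), this yields $|\lambda\tilde u-\Psi_T(\tilde y)|\to0$, where $\Psi_T$ acts on each batch.

In particular $\Psi_T(0)$ is bounded, so $\Psi_T\to\Psi$ locally uniformly along a subsequence. Let $(R_j,Z_j,X_j)_{j\le J}$ be independent copies of $(R,Z,X)$, and put $U_j=\Psi_j(X_1,\dots,X_J)$. Since $y^\circ$ has mean $m$, passing to the limit gives

$$\tfrac1J\sum_j\mathbb EU_jZ_j=\kappa s,\quad\tfrac1J\sum_j\mathbb EU_j^2=\kappa s^2,\quad\tfrac1J\sum_j\mathbb EU_j=\mathbb EX-m,\quad\sum_j\mathbb EU_jR_j\in\mathbb R\mathbf 1.$$

Define $\psi(z)=J^{-1}\sum_j\mathbb E[U_j\mid X_j=z]$. Then $\psi\in\mathcal L$, and Stein's lemma and Jensen's inequality give (6). Equality holds in (6) exactly when $\Psi_j(z_1,\dots,z_J)=\psi(z_j)$ for all $j$, which is automatic for $J=1$. This proves (i).

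*Step 4: particular rules.* For (1), (2), (W1) and (W2), use batch size 1.

Suppose the variance is unbounded. Divide $(x,v)$ by the standard deviation and repeat Steps 1–3. This gives (6) with equality, $\mathbf 1'x=0$ and $m=0$. Then $\mathbb E[\psi(X)X]=\kappa s^2=\mathbb E\psi(X)^2$, so $\psi(X)$ and $X-\psi(X)$ are uncorrelated. This is impossible, because $0<\kappa<1$ makes both of them nonconstant nondecreasing functions of $X$.

For (1), $\ell$ can be taken quadratic. For (W1) and (W2), it can be taken linear on an interval of the stated form and infinite outside it. The resulting form of $\psi$ survives in the limit, since $\psi'$ is neither identically 0 nor identically 1. This proves (ii).

For (2), take $\ell'$ to be a cubic $P_T$, so that $P_T(z-\Psi_T(z))=\Psi_T(z)$. As $z-\psi(z)$ is nonconstant, the $P_T$ are bounded on an interval and converge along a subsequence to a polynomial $P$. The identity $P(z-\psi(z))=\psi(z)$ rules out $\psi'=1$ on any interval.

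For (3), take $\ell(z)=c\mathbf 1'z$ on the set of batches whose mean–variance value is at least the optimal value, and $\ell=\infty$ elsewhere. Then the range of $\mathrm{id}-\Psi$ is invariant under rotations that fix $\mathbf 1$. In a worst-case state this range would be $D^J$, which is not invariant for $J\ge3$. This proves (iii).

*Step 5: uniqueness.* Existence follows from (ii). Take two worst-case states of the same type, built on the same $(R,Z)$, with $D_2\subset D_1$. Put $U_k=\psi_k(X_k)$ and $Y_k=X_k-U_k\in D_k$. Then $\mathbb EY_k=m$, and $U_1-c_1$ is an outward normal to $D_1$ at $Y_1$. By (6) and Stein's lemma,

$$0\ge\mathbb E[U_1(Y_2-Y_1)]=\kappa s_1s_2-\mathbb E[U_1U_2].$$

The Cauchy–Schwarz inequality forces $U_1/s_1=U_2/s_2$. Both $\psi_k$ have slope 1 near $-\infty$, so $(x_1/s_1-x_2/s_2)'R$ is constant. Hence $x_1/s_1=x_2/s_2$, and the budget constraint shows that the states coincide. ■

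We next specify the factors. The *score* of a density $p$ is $-p'/p$. Let $f$ be non-normal, with mean 0 and variance 1. We use two conditions.

- **(S)** The density of $f$ is supported and positive on $(a,\infty)$, where $a\ge-\infty$, and its score is concave there.
- **(K)** The density of $f$ is positive, even and continuous on $\mathbb R$, and its score is nonnegative and concave on $(0,\infty)$.

Condition (S) covers gamma laws with shape at least 1, the Gumbel law and the half-normal law. The last generates the multivariate skew-normal family of Azzalini and Dalla Valle (1996). Condition (K) covers the Laplace, logistic and symmetric hyperbolic laws.

A concave score on a right half-line is nondecreasing, or the density would not be integrable. So these laws are log-concave and have all moments. Their shape survives the addition of normal noise.

**Lemma 2.3.** *Let $\tau>0$. Under (S), $\mathbb Ef^3>0$ and the score of $f+\sqrt\tau Z$ is strictly concave. Under (K), $\mathbb Ef^4>3$ and this score is strictly concave on $(0,\infty)$. In both cases it has a positive derivative everywhere.*

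**Proof.** Let $\omega$ be the score of $f$, and $p$ the density of $f+\sqrt\tau Z$. Let $\pi$ be the conditional density of $f$ given $f+\sqrt\tau Z=x$, with mean $\bar z$ and central moments $m_2,m_3$. Then $(\log p)'''(x)=m_3/\tau^3$, and the score of $\pi$ is $\omega$ plus an affine function.

The polynomial $Q(z)=(z-\bar z)^2-(m_3/m_2)(z-\bar z)-m_2$ is $\pi$-orthogonal to affine functions. It therefore has roots $z_1<z_2$ inside the support. Integration by parts gives

$$\mathbb E_\pi[Q\omega]=-m_3/m_2+Q(a)\pi(a+),$$

where the last term is nonnegative, and absent if the support is $\mathbb R$. So $m_3\ge0$ follows once $\mathbb E_\pi[Q\omega]\le0$.

Under (S), subtract from $\omega$ its chord through $z_1,z_2$. The product with $Q$ is then nonpositive, as required. The same argument applied to the density of $f$ gives $\mathbb Ef^3\ge0$, with equality only for a normal law.

Under (K), let $x>0$ and $h=x/\tau$. For odd $F$, the expectation $\mathbb E_\pi[QF]$ is the integral over $(0,\infty)$ of $\tilde QF$ against a fixed positive weight, where

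$$\tilde Q(z)=z^2+z_1z_2-(z_1+z_2)\,z\coth(hz).$$

The function $z\coth(hz)$ is increasing and concave in $z^2$, and the integral vanishes for $F(z)=z$. So the sign pattern of $\tilde Q$ is $(-,+)$ or $(+,-,+)$.

In the first case, $\mathbb E_\pi[Q\omega]\le0$ because $\omega(z)/z$ is nonincreasing. The second case requires $z_1+z_2>0$ and $\tilde Q(0+)>0$, hence $z_1>0$. The chord of $\omega$ through the two sign changes has an intercept $\alpha\ge0$. Therefore

$$\mathbb E_\pi[Q\omega]\le\alpha\,\mathbb E_\pi[Q\operatorname{sign}]=-2\alpha\,\mathbb E_\pi[Q\,1_{z<0}]\le0.$$

Also, $z^3-z\mathbb Ef^4$ is orthogonal to $z$ under the law of $f$ and changes sign once on $(0,\infty)$. Hence $3-\mathbb Ef^4=\mathbb E[(f^3-f\mathbb Ef^4)\omega(f)]<0$.

Finally, the score of $p$ is analytic, and it is not affine because $f$ is not normal. Its concavity is thus strict. Being also nondecreasing, it has a positive derivative. ■

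The following extremal problem is the core of the argument. It optimizes the rule and its estimation noise jointly.

**Lemma 2.4.** *Let $(W,Y)$ be centered with all moments finite, and let $W$ have an independent $N(0,\xi)$ summand, $\xi>0$. Put $X_\tau=W+\sqrt\tau Z$, with score $\omega_\tau$. Suppose that, for every $\tau>0$, $\omega_\tau$ is strictly increasing and each function*

$$A(z)=\lambda\,\mathbb E[Y\mid X_\tau=z]-c\,\omega_\tau(z),\qquad\lambda\ge0,\ (\lambda,c)\ne(0,0),$$

*is strictly convex or has a nowhere vanishing derivative. Then the problem*

$$\max_{\psi\in\mathcal L,\ \tau>0}\mathbb E[\psi(X_\tau)Y]\quad\text{subject to}\quad\mathbb E\psi'(X_\tau)=\kappa,\quad\mathbb E\psi(X_\tau)^2\le\kappa\tau$$

*has a unique solution. It satisfies $\mathbb E\psi(X_\tau)=0$, $\mathbb E\psi(X_\tau)^2=\kappa\tau$, and $\psi'=1_{\{z>z_0\}}$ for some $z_0$.*

*If $(W,Y)$ has the law of $(-W,-Y)$, and "strictly convex" is replaced by "strictly convex on $(0,\infty)$", the same holds with $\psi'=1_{\{|z|>z_0\}}$.*

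**Proof.** *Existence.* For feasible $(\psi,\tau)$, the function $\bar\psi(z)=\mathbb E\psi(z+\sqrt\tau Z)$ has $\mathbb E\bar\psi'(W)=\kappa$ and $|\bar\psi''|\le\tau^{-1/2}$. So the objective tends uniformly to $\kappa\mathbb E[WY]$ as $\tau\to\infty$. That value is attained by $\psi(z)=\kappa z$, which is feasible for large $\tau$. Stein's lemma gives $\kappa^2\xi\le\mathbb E\psi^2$, so $\tau\ge\kappa\xi$. A maximizer therefore exists by the Arzelà–Ascoli theorem.

In the symmetric case, replace the maximizer by its odd part, which is also a maximizer. We will show that the inequality constraint binds for the odd part, so the even part must vanish.

*Multipliers.* Consider the paths $(\psi+\epsilon(\chi-\psi),\tau+\epsilon a)$ with $\chi\in\mathcal L$ and $a\in\mathbb R$. Let $(d_0,d_1,d_2)$ be the derivatives at $\epsilon=0$ of the objective, of $\mathbb E\psi'$ and of $\mathbb E\psi^2-\kappa\tau$. These vectors form a convex set.

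None of them has $d_0>0$, $d_1=0$ and $d_2<0$. Otherwise, mixing with the zero function or the identity, with weight $o(\epsilon)$, would give a better feasible point. Separation yields $(\lambda,c,\eta)\ne0$ with $\lambda,\eta\ge0$ and $\lambda d_0-cd_1-\eta d_2/2\le0$ throughout. If the inequality constraint is slack, we omit $d_2$ and take $\eta=0$.

Let $p$ be the density of $X_\tau$, and set

$$e=A-\eta\psi,\qquad S(z)=\int_z^\infty e\,p.$$

Adding constants to $\psi$ gives $\int ep=0$. Thus $S(\pm\infty)=0$ and $\eta\mathbb E\psi=0$. General variations give $\int(\chi'-\psi')S\le0$. Hence, almost everywhere,

$$\psi'=1\text{ on }\{S>0\},\qquad\psi'=0\text{ on }\{S<0\}.$$

Both $p$ and $Ap$ solve the heat equation in $\tau$. So the variation in $\tau$ gives

$$0=-\int\psi'(Ap)'+\eta\int\psi\psi'p'+\eta\kappa=\int\psi'S''+\eta\big(\kappa-\mathbb E\psi'^2\big).$$

Here $S''$ is integrable and vanishes almost everywhere on $\{S=0\}$, and $S'(\pm\infty)=0$. Therefore

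$$\eta\,\mathbb E[\psi'(1-\psi')]=\sum_{(a,b)}\big(S'(a)-S'(b)\big), \tag{9}$$

where the sum runs over the components of $\{S>0\}$.

*$A$ falls in the convex case.* If $\lambda=c=0$ or $A'<0$, then $e$ is nonincreasing and nonconstant. So $S<0$ everywhere and $\psi'=0$, contrary to $\kappa>0$.

Suppose $A'>0$. On a component of $\{S<0\}$, $e$ would be increasing, and yet first positive and later negative. So $S\ge0$, and the right side of (9) vanishes. Almost everywhere on $\{S=0\}$ we have $\eta\psi'=A'>0$, so (9) forces $\psi'=1$ there too. This contradicts $\kappa<1$.

*The shape of $\psi$.* On a component of $\{S>0\}$, $e$ is convex, negative at some point and positive at a later point $z$. Thus $A'(z)>\eta$, so $e$ stays positive on $[z,\infty)$, and the component extends to $+\infty$. On a component of $\{S<0\}$, $e$ is convex, positive at some $z$ and negative later. Thus $A'(z)<0$, so $e$ is positive on $(-\infty,z]$, and the component extends to $-\infty$. Consequently

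$$\{S<0\}=(-\infty,z_-),\qquad\{S>0\}=(z_+,\infty),\qquad-\infty\le z_-\le z_+\le\infty.$$

In the symmetric case, $S$ is even and $e(0)=0$. The same argument on $[0,\infty)$ shows that every component of $\{S>0\}$ meeting $(0,\infty)$ extends to $+\infty$. It also shows that a component of $\{S<0\}$ inside $(0,\infty)$ would force $e(0)>0$. Hence $\{S<0\}=\{|z|<z_-\}$ and $\{S>0\}=\{|z|>z_+\}$.

Suppose $z_-<z_+$. Then the right side of (9) is zero. But $\eta\psi'=A'$ is strictly increasing on $(z_-,z_+)$, so the left side is positive. Hence $z_-=z_+=z_0$. Since $0<\kappa<1$, this point is finite, and positive in the symmetric case.

Suppose $\eta=0$. Then (9) gives $A(z_0)=0$. But $S$ increases somewhere on each side of $z_0$, so $A$ is negative on both sides, contradicting convexity. Thus $\eta>0$, the constraint binds, and $\mathbb E\psi=0$.

*Uniqueness.* For each $\tau$, the condition $\mathbb E\psi'=\kappa$ determines $z_0$, and the heat equation gives $dz_0/d\tau=\omega_\tau(z_0)/2$. The derivative of $\operatorname{Var}\psi(X_\tau)-\kappa\tau$ in the two cases is then

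$$-\mathbb E(X_\tau-z_0)_+\,\big[p(z_0)+(1-\kappa)\omega_\tau(z_0)\big]\qquad\text{and}\qquad-\mathbb E(|X_\tau|-z_0)_+\,\omega_\tau(z_0).$$

The first is negative because $p(z_0)=-\int_{-\infty}^{z_0}\omega_\tau p>-(1-\kappa)\omega_\tau(z_0)$. The second is negative because $z_0>0$. So only one $\tau$ makes the constraint bind. ■

We can now state the main result. Consider the one-factor market

$$R=\nu-bf+N,\qquad N\sim N(0,\Gamma),\quad\Gamma\succ0,$$

where $N$ is independent of the loss factor $f$. A portfolio has exposure $\theta=b'x$. For $j\ge3$, its $j$-th out-of-sample cumulant is $(-\theta)^j$ times that of $f$. Define

$$q(x)=x'\Gamma x+(\nu'x-m)^2/\kappa.$$

Write the minimizer of $q(x)+2a'x$ on $\{\mathbf 1'x=1\}$ as $x_0-Pa$. The matrix $P$ is positive semidefinite with kernel $\mathbb R\mathbf 1$.

We assume $b\notin\mathbb R\mathbf 1$ and $\theta_0=b'x_0\ne0$. These conditions say that the exposure can be changed and that the limiting Markowitz portfolio has some. Under (K), we choose the sign of $f$ so that $\theta_0>0$.

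**Theorem 2.5.** *In this one-factor market, let $\hat w$ solve (W1) if $f$ satisfies (S), and (W2) if $f$ satisfies (K). Then $\theta(\hat w)$ converges in probability to a constant $\theta^*$ with the sign of $\theta_0$. Fix $M>0$.*

*(i) For every $\epsilon>0$, with probability tending to one, all convex-rule portfolios with out-of-sample variance at most $M$ satisfy $\theta\ge\theta^*-\epsilon$.*

*(ii) For some $\epsilon>0$, with probability tending to one, all those among them that solve (1), (2), or (3) with $J\ge3$ satisfy $\theta\ge\theta^*+\epsilon$, whatever the weights.*

*Thus, asymptotically, none of the portfolios in (i) has a larger third central moment than (W1) under (S), or a smaller fourth cumulant than (W2) under (K). If $\theta_0>0$, none has a cumulant of any order $j\ge3$ that is smaller in absolute value.*

**Proof.** By Theorem 2.2, it suffices to show that the worst-case state of the relevant type has exposure with the sign of $\theta_0$, and that every other state has strictly larger exposure.

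Take any state. If $\theta=0$, then $\mathbb E[\psi(X)f]=0$, and (6) gives $x=x_0$, a contradiction. So we may define

$$V=-\mathbb E[\psi(X)f]/(\kappa\theta).$$

Since $\psi\in\mathcal L$, we have $0\le V\le1/\kappa$. By Stein's lemma, (6) gives

$$\Gamma x+\nu(\nu'x-m)/\kappa+V\theta b\in\mathbb R\mathbf 1.$$

Hence

$$x=x_0-V\theta Pb,\qquad\theta=\frac{\theta_0}{1+V\,b'Pb}. \tag{10}$$

In particular, $\xi=q(x)/\theta^2$ is a continuous positive function $\xi(V)$ of $V$ alone.

Let $\iota=\operatorname{sign}\theta_0$, and put

$$\tau=\frac{s^2-(\nu'x-m)^2/\kappa}{\theta^2},\qquad\tilde\psi(z)=\frac{\mathbb E\psi(X)-\psi(\mathbb EX-|\theta|z)}{|\theta|}.$$

Jointly with $f$, the variable $(\mathbb EX-X)/|\theta|$ has the law of $W+\sqrt\tau Z$, where $W$ is $\iota f$ plus independent $N(0,\xi)$ noise. By (6), $(\tilde\psi,\tau)$ is feasible in Lemma 2.4 with $Y=f$. Its objective value is $\iota\kappa V$.

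We check the hypothesis of that lemma. Since $\mathbb E[f\mid X_\tau=z]=\iota\big(z-(\xi+\tau)\omega_\tau(z)\big)$, each $A$ has the form $\iota(\lambda z-c'\omega_\tau)$ with $\lambda\ge0$ and $(\lambda,c')\ne(0,0)$. By Lemma 2.3, $\omega_\tau'>0$, and $\iota\omega_\tau$ is strictly concave, on $(0,\infty)$ in case (K). So $A$ has the required convexity if $c'>0$, and $\iota A'>0$ otherwise.

Write the optimal value in Lemma 2.4 as $\iota\kappa\mathcal V(\xi)$. Then $0\le\mathcal V\le1/\kappa$. The function $\mathcal V$ is continuous, by the implicit function theorem and the last step of that proof. Every state satisfies

$$\iota V\le\iota\mathcal V(\xi(V)).$$

The intermediate value theorem gives $V^*\in[0,1/\kappa]$ with $V^*=\mathcal V(\xi(V^*))$ and $\iota V^*\ge\iota V$.

Define $x^*$ by (10) at $V^*$. Take the solution of Lemma 2.4 at $\xi(V^*)$ and reverse the change of variables, setting $\mathbb E\psi=\nu'x^*-m$. The result satisfies (6) and is a worst-case state of the relevant type. That state is unique, so $V^*$ does not depend on the state we started from.

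By (10), $\theta\ge\theta^*$. If equality holds, then $V=V^*$, so $(\tilde\psi,\tau)$ is the unique solution in Lemma 2.4. The given state is then the worst-case state. ■

The equations (6) explain the result. The last one is the first-order condition, under the true distribution, of an investor with marginal utility $-\psi$. That investor's curvature $\psi'$ averages $\kappa$ and never exceeds 1, because the optimizer can repair any single bad observation with residual bets. So every convex rule has the same budget of risk aversion to distribute over outcomes. Markowitz spreads it evenly, whereas a worst-case rule spends all of it in the tails. Concentrating the budget also changes the noise $s$, which blurs the tails. Lemma 2.4 shows that full concentration is nevertheless best.

Kim et al. (2014) also asked about the alternating preferences over higher orders studied by Eeckhoudt and Schlesinger (2006). For a gamma factor with $\theta_0>0$, all cumulants of $f$ of order at least three are positive. Theorem 2.5 then says that (W1) simultaneously has the largest odd and the smallest even cumulants of all these orders.

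Several earlier results are close to the tools used here. For a fixed loss, equations like (6) are due to El Karoui et al. (2013) and Donoho and Montanari (2016), and Mai and Liao (2025) treat non-normal factors in classification. Lemma 2.1(i) is a variant of the Wasserstein bounds of Montanari and Zhou (2022). Part (K) of Lemma 2.3 is a reversed form of the inequality of Ellis et al. (1976). Optimizing over a whole class of convex procedures is the approach of Bean et al. (2013), Celentano and Montanari (2022) and Feng et al. (2024), whose criterion is estimation error.

In finance, Kondor et al. (2007) document the noise sensitivity of the minimax rule, and Zhou and Yuan (2026) choose spectral risk measures for estimation efficiency. Martellini and Ziemann (2010) and Ruelloux et al. (2026) improve comoment estimates. We know of no earlier result that identifies the best out-of-sample higher moments attainable by convex rules.

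Our last theorem allows arbitrary coskewness and cokurtosis structures of small size. Let

$$R=\nu+N+\varepsilon F,$$

with $N$ as above and $F$ an independent centered vector with finite fifth moments. Let $K_j(x)$ be the $j$-th cumulant of $x'F$, and put

$$B_j=\nabla K_j(x_0)'P\,\nabla K_j(x_0),\qquad\sigma_0^2=q(x_0)/(1-\kappa).$$

Let $\varphi$ be the standard normal density and $L(z)=\mathbb E(Z-z)_+$. Define $z_1,z_2$ by $\mathbb P(Z>z_1)=\mathbb P(|Z|>z_2)=\kappa$, and set

$$v_3=\frac{\kappa(1-\kappa)}{L(z_1)L(-z_1)},\quad c_3=\frac{\varphi(z_1)}{\kappa\sqrt{v_3}},\qquad v_4=\frac{\kappa(1-\kappa)}{2z_2L(z_2)},\quad c_4=\frac{2z_2\varphi(z_2)}{\kappa v_4}.$$

The theorem concerns states, so $T\to\infty$ is taken before $\varepsilon\to0$.

**Theorem 2.6.** *Fix $M$. As $\varepsilon\downarrow0$, the following bounds hold uniformly over states with variance at most $M$.*

*(i) The third central moment exceeds that of the Markowitz state by at most $\varepsilon^6c_3B_3/(6\sigma_0)+o(\varepsilon^6)$. The limit of (W1) attains this value.*

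*(ii) If $K_3\equiv0$, the fourth cumulant is below that of the Markowitz state by at most $\varepsilon^8c_4B_4/(24\sigma_0^2)+o(\varepsilon^8)$. The limit of (W2) attains this value.*

*The limiting variances of (1), (W1) and (W2) tend to $\sigma_0^2$, $v_3\sigma_0^2$ and $v_4\sigma_0^2$, respectively.*

**Proof.** Let $H(z)=\mathbb E\psi(X+z)$, $A_3=-H''(0)/\kappa$ and $A_4=H'''(0)/\kappa$. Smoothing $\psi$ by $x'N$ bounds its derivatives of each positive order uniformly. Expand $\mathbb E[\psi(X)R]$ and the derivatives of $H$ by Taylor's formula in $\varepsilon$. Then (6) gives

$$(\Gamma+\varepsilon^2\operatorname{Cov}F)x+\frac{\nu(\nu'x-m)}\kappa-\frac{\varepsilon^3}6A_3\nabla K_3(x)+\frac{\varepsilon^4}{24}A_4\nabla K_4(x)+O(\varepsilon^5)\in\mathbb R\mathbf 1.$$

The Markowitz holdings $x_M$ satisfy this relation with only the first two terms. Hence

$$x-x_M=\tfrac{\varepsilon^3}6A_3P\nabla K_3(x_0)+O(\varepsilon^4).$$

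If $K_3\equiv0$, then $x-x_M=-\frac{\varepsilon^4}{24}A_4P\nabla K_4(x_0)+O(\varepsilon^5)$. The gains in (i) and (ii) are therefore $\varepsilon^6A_3B_3/6+O(\varepsilon^7)$ and $\varepsilon^8A_4B_4/24+O(\varepsilon^9)$.

As $\varepsilon\to0$, states of bounded variance converge along subsequences to states of the normal market, in which $x=x_0$. The limit has $s>0$ because $\kappa^2x'\Gamma x\le\mathbb E\psi^2\le\kappa s^2$. Worst-case states have bounded variance, by the rescaling in Step 4 of Theorem 2.2, and converge to worst-case states.

In the normal market, write $\mathbb EX-X=W+\sqrt\tau Z$ with $W\sim N(0,q_0)$ and $q_0=q(x_0)$. Put $\tilde\psi(z)=\mathbb E\psi(X)-\psi(\mathbb EX-z)$. States then correspond to the feasible pairs of Lemma 2.4. By Stein's lemma, $\kappa A_3$ and $\kappa A_4$ are the objectives for

$$Y=(W^2-q_0)/q_0^2\qquad\text{and}\qquad Y=(W^3-3q_0W)/q_0^3.$$

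The score is linear, and $\mathbb E[Y\mid X_\tau]$ is a quadratic or an odd cubic with positive leading coefficient. So the lemma applies, and the maximizers are the worst-case states.

Let $\sigma^2=q_0+\tau$. In the two cases, $\operatorname{Var}\tilde\psi$ equals $\sigma^2(\kappa-L(z_1)L(-z_1))$ and $\sigma^2(\kappa-2z_2L(z_2))$. Equating these to $\kappa\tau$ gives $\sigma^2=v_3\sigma_0^2$ and $\sigma^2=v_4\sigma_0^2$. For Markowitz, $\kappa^2\sigma^2=\kappa\tau$ gives $\sigma=\sigma_0$. Finally, the maximal values are $A_3=\varphi(z_1)/(\kappa\sigma)=c_3/\sigma_0$ and $A_4=2z_2\varphi(z_2)/(\kappa\sigma^2)=c_4/\sigma_0^2$. ■

## 3. Numerical analysis

The four constants in Theorem 2.6 depend only on the ratio of assets to observations. Table 1 evaluates their formulas.

**Table 1.** Largest attainable gain coefficients near normality ($c_3$, $c_4$), and the out-of-sample variance of the rule that attains them, relative to Markowitz ($v_3$, $v_4$).

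| $\kappa$ | $c_3$ | $v_3$ | $c_4$ | $v_4$ |
|---|---|---|---|---|
| 0.01 | 2.38 | 1.25 | 6.13 | 1.22 |
| 0.05 | 1.77 | 1.36 | 3.57 | 1.28 |
| 0.10 | 1.47 | 1.43 | 2.59 | 1.31 |
| 0.25 | 1.03 | 1.53 | 1.44 | 1.31 |
| 0.50 | 0.64 | 1.57 | 0.69 | 1.24 |

The coefficients grow slowly with the amount of data. As $\kappa\to0$, we have $c_3\sim\sqrt{2\log(1/\kappa)}$ and $c_4\sim2\log(1/\kappa)$. A large coefficient thus requires exponentially many observations per asset, whichever convex rule is used.

The strongest control is also costly. With ten observations per asset in a nearly normal market, (W1) has 43% more variance than the Markowitz portfolio and (W2) has 31% more.

## 4. Conclusions and future directions

When assets and observations grow in proportion, estimation limits how far a convex rule can move the higher moments of a portfolio. In the one-factor markets of Theorem 2.5, worst-case optimization over single observations reaches that limit, while convex direct optimization of the third and fourth moments stays strictly short of it. With several factors, the same rules reach the limit to leading order near normality, provided in the kurtosis case that coskewness vanishes.

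The proofs use normal residuals, unrestricted short sales and, away from normality, condition (S) or (K). Student factors, position limits and stochastic residual volatility remain open.

The comparison class can also be widened. It does not include non-convex objectives, penalties on the weights, or procedures that first estimate the factor.

Finally, an investor with moderate tail preferences may not want the extreme rule, given its cost in variance. Theorem 2.2 bounds what such an investor can achieve by an optimization over states. Solving that problem would show how much of the available control is worth using.

## References

Azzalini, A., Dalla Valle, A., 1996. The multivariate skew-normal distribution. Biometrika 83, 715–726.

Bean, D., Bickel, P.J., El Karoui, N., Yu, B., 2013. Optimal M-estimation in high-dimensional regression. Proc. Natl. Acad. Sci. 110, 14563–14568.

Carlier, G., 2023. Fenchel–Young inequality with a remainder and applications to convex duality and optimal transport. SIAM J. Optim. 33, 1463–1472.

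Celentano, M., Montanari, A., 2022. Fundamental barriers to high-dimensional regression with convex penalties. Ann. Statist. 50, 170–196.

Donoho, D., Montanari, A., 2016. High dimensional robust M-estimation: asymptotic variance via approximate message passing. Probab. Theory Related Fields 166, 935–969.

Eeckhoudt, L., Schlesinger, H., 2006. Putting risk in its proper place. Amer. Econ. Rev. 96, 280–289.

El Karoui, N., Bean, D., Bickel, P.J., Lim, C., Yu, B., 2013. On robust regression with high-dimensional predictors. Proc. Natl. Acad. Sci. 110, 14557–14562.

Ellis, R.S., Monroe, J.L., Newman, C.M., 1976. The GHS and other correlation inequalities for a class of even ferromagnets. Comm. Math. Phys. 46, 167–182.

Feng, O.Y., Kao, Y.-C., Xu, M., Samworth, R.J., 2024. Optimal convex M-estimation via score matching. arXiv:2403.16688.

Gordon, Y., 1988. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In: Lecture Notes in Mathematics 1317. Springer, pp. 84–106.

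Kim, W.C., Fabozzi, F.J., Cheridito, P., Fox, C., 2014. Controlling portfolio skewness and kurtosis without directly optimizing third and fourth moments. Econom. Lett. 122, 154–158.

Kondor, I., Pafka, S., Nagy, G., 2007. Noise sensitivity of portfolio selection under various risk measures. J. Bank. Finance 31, 1545–1573.

Mai, X., Liao, Z., 2025. The breakdown of Gaussian universality in classification of high-dimensional linear factor mixtures. In: International Conference on Learning Representations.

Martellini, L., Ziemann, V., 2010. Improved estimates of higher-order comoments and implications for portfolio selection. Rev. Financ. Stud. 23, 1467–1502.

Montanari, A., Zhou, K., 2022. Overparametrized linear dimensionality reductions: from projection pursuit to two-layer neural networks. arXiv:2206.06526.

Rockafellar, R.T., 1970. Convex Analysis. Princeton University Press.

Ruelloux, P., Bongiorno, C., Challet, D., 2026. Nonlinear shrinkage for higher moments estimation in large portfolios. arXiv:2611.27274.

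Steenkamp, A., 2023. Convex scalarizations of the mean-variance-skewness-kurtosis problem in portfolio selection. arXiv:2302.10573.

Thrampoulidis, C., Oymak, S., Hassibi, B., 2014. The Gaussian min-max theorem in the presence of convexity. arXiv:1408.4837.

Young, M.R., 1998. A minimax portfolio selection rule with linear programming solution. Manage. Sci. 44, 673–683.

Zarantonello, E.H., 1973. Dense single-valuedness of monotone operators. Israel J. Math. 15, 158–166.

Zhou, K., Yuan, M., 2026. Efficient and adaptive estimation of portfolio weights with spectral risk measures. arXiv:2609.31994.
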